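\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\dfn}[1]{{\bf #1}}
\newcommand{\mx}[1]{\left\|#1\right\|_{\max}}

\title[The outer spectral radius, entry by entry]{The outer spectral radius, entry by entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Pascoe's Gelfand type formula for the outer spectral radius of a tuple of matrices. When a matrix is measured by its largest entry, the $k$-th supremum in the formula is exactly the square root of the norm of $(\sum \overline{X_i}\otimes X_i)^k$, by the Cauchy-Schwarz inequality. We also show, by counting words, that for a tuple of outer spectral radius one the Kraus operators of the averaged normalized iterates span an ideal. The accompanying Perron-Frobenius theorems follow, one of them under a condition on the normalization which cannot be omitted.
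\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

Write $\rho(A)$ for the \dfn{spectral radius} of a square matrix $A$. Gelfand's formula \cite{HJ} says that, in any norm,
$$\rho(A)=\lim_{k\to\infty}\|A^k\|^{1/k}.$$
Throughout, we fix $X=(X_1,\ldots,X_d)\in M_n(\C)^d$ and put
$$T=\sum_{i=1}^d \overline{X_i}\otimes X_i,\qquad \hat\rho(X)=\sqrt{\rho(T)}.$$
Pascoe \cite{Pascoe} named $\hat\rho(X)$ the \dfn{outer spectral radius}. For a word $w=(i_1,\ldots,i_k)$ of length $|w|=k$, let $X_w=X_{i_1}\cdots X_{i_k}$. Let $\mx{A}$ be the largest modulus of an entry of $A$.

Our main purpose is to give a simpler proof of the following formula, which is \cite[Theorem 1.1]{Pascoe}. (All references to that paper are to the arXiv version of May 2019.)

\begin{theorem}[Pascoe]\label{formula}
For every $X\in M_n(\C)^d$ and every norm on $M_n(\C)$,
$$\hat\rho(X)=\lim_{k\to\infty}\ \sup_{\sum|a_w|^2=1}\Big\|\sum_{|w|=k}a_wX_w\Big\|^{1/k}.$$
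\end{theorem}

The proof consists of Lemma \ref{entries} and the few lines which open Section \ref{formulasect}. It rests on an identity, valid for every $k$:
\begin{equation}\label{identity}
\sup_{\sum|a_w|^2=1}\Big\|\sum_{|w|=k}a_wX_w\Big\|_{\max}^2=\mx{T^k}.
\end{equation}
That is, in the right norm, Theorem \ref{formula} is Gelfand's formula for $T$, term by term.

The proof in \cite{Pascoe} rearranges $T^k$ by an involution $\psi$ and factors the result as $V_kV_k^*$. It then recognizes the supremum as the operator norm of $V_k$, and compares the operator and Frobenius norms of $V_kV_k^*$. Another route starts from the known relation between $T$ and the sums $\sum_{|w|=k}\|X_w\|^2$, for which see Protasov \cite{Protasov} and Zhou \cite{Zhou}, and must then compare those sums with the supremum. The identity \eqref{identity} needs no rearrangement, no factorization and no such comparison. The fact underneath, that the entries of $T^k$ are inner products, is shared with \cite{Pascoe} and goes back to Choi \cite{Choi}, and the idea of fitting a norm to the positivity at hand is used by Blondel and Nesterov \cite[Lemma 2]{BN}. What we add is the choice of norm which turns the estimates into an equality. We have not found this argument in the literature.

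The rest of the paper treats the other principal theorems of \cite{Pascoe} from the same viewpoint. None of it is needed for Theorem \ref{formula}.

The \dfn{index} of an eigenvalue is the size of its largest Jordan block. Among the eigenvalues of $T$ of modulus $\rho(T)$, those of largest index form the \dfn{maximal spectrum}, which is called \dfn{nondegenerate} when that index is $1$.

\begin{theorem}[{\cite[Theorem 1.2]{Pascoe}}]\label{degenerate}
For every $X\in M_n(\C)^d$, the number $\rho(T)$ belongs to the maximal spectrum of $T$.
\end{theorem}

This is also a case of the Perron-Frobenius theorem for cone preserving matrices; see Birkhoff \cite{Birkhoff}, Vandergraft \cite{Vandergraft} and Schneider \cite{Schneider}. We deduce it in Section \ref{pfsect}.

\subsection{Dynamics of completely positive maps}

When the columns of $H$ are stacked into a vector, the completely positive map $H\mapsto\sum A_jHA_j^*$ has matrix $\sum\overline{A_j}\otimes A_j$. We call such a finite sum a \dfn{Kraus sum}, and the $A_j$ its \dfn{Kraus operators}.

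Suppose $\hat\rho(X)=1$, and fix any norm on $M_{n^2}(\C)$. List the maximal spectrum as $\tau=(\mu_1,\ldots,\mu_m)$, and let $\Lambda$ be the closed subgroup of the torus $\mathbb{T}^m$ generated by $\tau$. For $\lambda\in\Lambda$, let $T_\lambda$ be the limit of $T^k/\|T^k\|$ as $k\to\infty$ with $\tau^k\to\lambda$. The average of these limits against normalized Haar measure is
\begin{equation}\label{average}
\hat T=\int_\Lambda T_\lambda\,\mathrm{d}\lambda=\lim_{N\to\infty}\frac1N\sum_{k=1}^N\frac{T^k}{\|T^k\|}.
\end{equation}
Section \ref{jordansect} checks that these definitions make sense.

\begin{theorem}[{\cite[Theorem 1.3]{Pascoe}}]\label{ideal}
Suppose $\hat\rho(X)=1$. For any choice of norm, there are matrices $A_{\lambda,j},B_j\in M_n(\C)$ such that
$$T_\lambda=\sum_{j=1}^{n^2}\overline{A_{\lambda,j}}\otimes A_{\lambda,j}\quad(\lambda\in\Lambda),\qquad \hat T=\sum_{j=1}^{n^2}\overline{B_j}\otimes B_j.$$
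The span of the $B_j$ is a nonzero two-sided ideal in the algebra generated by $X_1,\ldots,X_d$, and it contains every $A_{\lambda,j}$.
\end{theorem}

We prove Theorem \ref{ideal} in Section \ref{idealsect}. The argument in \cite{Pascoe} applies $\psi$ to the relation $T\hat T=\hat TT=\hat T$. Ours shows that a linear functional $f$ annihilates the $B_j$ exactly when $\sum_{|w|=k}|f(X_w)|^2=o(\|T^k\|)$, a condition which survives adding a letter at either end of the words.

\begin{theorem}[{cf.\ \cite[Theorem 1.4]{Pascoe}}]\label{irreducible}
Suppose $\hat\rho(X)=1$ and that $X_1,\ldots,X_d$ generate $M_n(\C)$. Then the $B_j$ span $M_n(\C)$, the maximal spectrum is nondegenerate, and
$$P=\lim_{N\to\infty}\frac1N\sum_{k=1}^NT^k$$
is an idempotent of rank one. If the norm is chosen so that $T\hat T=\hat T$, which is always possible, then $\hat T$ is a nonzero multiple of $P$, and so has rank one.
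\end{theorem}

Theorem \ref{irreducible} is proved in Section \ref{pfsect} by the usual Perron-Frobenius argument, as in Evans and H{\o}egh-Krohn \cite{EHK} and in \cite{Pascoe}. The proviso on the norm is not stated in \cite{Pascoe}, where the norm is unspecified and $T\hat T=\hat T$ is used throughout. It cannot be omitted: Section \ref{pfsect} ends with an example in which the operator norm gives $\hat T$ rank two.

\subsection{The Blondel-Nesterov bounds and Popescu's theorem}

The \dfn{joint spectral radius} is $\rho(X)=\lim_k\max_{|w|=k}\|X_w\|^{1/k}$. Its basic approximation can be read off from Lemma \ref{entries}, as we note in Section \ref{formulasect}.

\begin{corollary}[Blondel-Nesterov \cite{BN}; {\cite[Corollary 1.5]{Pascoe}}]\label{bounds}
For every $X\in M_n(\C)^d$, we have $\rho(X)\le\hat\rho(X)\le\sqrt d\,\rho(X)$.
\end{corollary}

A tuple $Y$ is a (strict) \dfn{row contraction} if $I-\sum Y_iY_i^*$ is positive definite.

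\begin{theorem}[Popescu \cite{Popescu}; {\cite[Theorem 1.9]{Pascoe}}]\label{similarity}
For $X\in M_n(\C)^d$, the following are equivalent:
\begin{enumerate}
\item $\hat\rho(X)<1$;
\item $L-\sum X_iLX_i^*$ is positive definite for some positive definite $L$;
\item $(SX_1S^{-1},\ldots,SX_dS^{-1})$ is a row contraction for some invertible $S$.
\end{enumerate}
\end{theorem}

Section \ref{lyapunovsect} gives the standard geometric series proof, which descends from Rota \cite{Rota}. We include it only to show that Lemma \ref{entries} replaces the calculus of $\psi$ and the partial trace used in \cite{Pascoe}. For extensions to other operator balls, see Shalit and Shamovich \cite{SS}.

\section{Preliminaries}

\subsection{The entries of a Kraus sum}

Given $A_1,\ldots,A_r\in M_n(\C)$, collect their $(p,q)$ entries into a vector
$$v_{pq}=\big((A_1)_{pq},\ldots,(A_r)_{pq}\big)\in\C^r.$$

\begin{lemma}\label{entries}
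For any $A_1,\ldots,A_r\in M_n(\C)$,
$$\sup_{\|a\|_2=1}\Big\|\sum_j a_jA_j\Big\|_{\max}^2=\max_{p,q}\|v_{pq}\|_2^2=\Big\|\sum_j\overline{A_j}\otimes A_j\Big\|_{\max}.$$
\end{lemma}

\begin{proof}
The entries of $\sum a_jA_j$ are the inner products $\langle v_{pq},\overline a\rangle$, and the entries of $\sum\overline{A_j}\otimes A_j$ are the inner products $\langle v_{st},v_{pq}\rangle$. By Cauchy-Schwarz, both are largest in modulus when a longest $v_{pq}$ is paired with a vector parallel to it.
\end{proof}

The remaining preliminaries are standard, and are used only in Section \ref{dynsect}.

\begin{lemma}\label{closed}
A limit of Kraus sums is a Kraus sum with $n^2$ terms.
\end{lemma}

\begin{proof}
A Kraus sum depends only on the inner products of the $n^2$ vectors $v_{pq}$. Their span embeds isometrically in $\C^{n^2}$, so we may always take $r=n^2$. Along a convergent sequence of Kraus sums these vectors are bounded, by Lemma \ref{entries}, so they converge along a subsequence.
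\end{proof}

\subsection{The normalized powers}\label{jordansect}

Suppose $\rho(T)=1$. Let $\eta$ be the common index of $\mu_1,\ldots,\mu_m$, and let $\Pi_j$ be the spectral projection of $T$ at $\mu_j$. Put
$$N_j=(\overline{\mu_j}T-1)^{\eta-1}\Pi_j,\qquad F(z)=\sum_{j=1}^m z_jN_j\quad(z\in\mathbb{T}^m).$$
The $N_j$ are nonzero and satisfy $TN_j=\mu_jN_j$. Hence they are linearly independent, and $F$ never vanishes. Expanding the powers of each Jordan block by the binomial theorem gives
\begin{equation}\label{jordan}
\binom{k}{\eta-1}^{-1}T^k=F(\tau^k)+o(1).
\end{equation}
Therefore $T_\lambda=F(\lambda)/\|F(\lambda)\|$, which is continuous in $\lambda$, and
$$T^k/\|T^k\|=T_{\tau^k}+o(1).$$

The Kronecker-Weyl theorem \cite[Chapter 4]{KN} states that $\frac1N\sum_{k=1}^Ng(\tau^k)\to\int_\Lambda g$ for every continuous function $g$ on $\Lambda$. This gives \eqref{average}. Since nonempty open subsets of $\Lambda$ have positive measure, it also shows that the sequence $\tau^k$ visits each of them infinitely often. So the $T_\lambda$ are precisely the limit points of $T^k/\|T^k\|$.

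\section{The Gelfand type formula}\label{formulasect}

\begin{proof}[Proof of Theorem \ref{formula}]
Since $T^k=\sum_{|w|=k}\overline{X_w}\otimes X_w$, Lemma \ref{entries} applied to the matrices $X_w$ gives \eqref{identity}. Take $2k$-th roots. By Gelfand's formula, the right side tends to $\sqrt{\rho(T)}=\hat\rho(X)$. Any other norm on $M_n(\C)$ changes the supremum by at most a fixed factor, which disappears in the limit.
\end{proof}

For $d=1$ the theorem is Gelfand's formula, so the one result we have quoted is a special case of the result proved.

\begin{proof}[Proof of Corollary \ref{bounds}]
For the matrices $X_w$ with $|w|=k$, each vector $v_{pq}$ has $d^k$ coordinates. So Lemma \ref{entries} gives
$$\max_{|w|=k}\mx{X_w}^2\le\mx{T^k}\le d^k\max_{|w|=k}\mx{X_w}^2.$$
Take $2k$-th roots and let $k\to\infty$.
\end{proof}

\section{The Lyapunov matrix}\label{lyapunovsect}

\begin{proof}[Proof of Theorem \ref{similarity}]
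Let $R_k=\sum_{|w|=k}X_wX_w^*$, with $R_0=I$. Its trace is $\sum_{p,q}\|v_{pq}\|_2^2$, so by Lemma \ref{entries},
\begin{equation}\label{trace}
\mx{T^k}\le\operatorname{Tr}R_k\le n^2\mx{T^k}.
\end{equation}

$(1\Rightarrow2)$ By \eqref{trace}, the positive semidefinite matrices $R_k$ decay geometrically. Their sum $L=\sum_{k\ge0}R_k$ satisfies $L\ge I$ and $L-\sum X_iLX_i^*=I$.

$(2\Rightarrow3)$ Put $S=L^{-1/2}$ and $Y_i=SX_iS^{-1}$. Then $I-\sum Y_iY_i^*=S(L-\sum X_iLX_i^*)S$ is positive definite.

$(3\Rightarrow1)$ Conjugating $X$ by $S$ conjugates $T$ by $\overline S\otimes S$, so we may assume $\sum X_iX_i^*\le tI$ with $0<t<1$. By induction $R_k\le t^kI$, and \eqref{trace} gives $\rho(T)\le t$.
\end{proof}

\section{The limiting dynamics and the maximal spectrum}\label{dynsect}

\subsection{The ideal}\label{idealsect}

\begin{proof}[Proof of Theorem \ref{ideal}]
Each $T_\lambda$, and also $\hat T$, is a limit of Kraus sums. So Lemma \ref{closed} supplies the $A_{\lambda,j}$ and the $B_j$. Let $\mathcal I$ be the span of the $B_j$.

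A linear functional $f$ on $M_n(\C)$ determines a linear functional $q_f$ on $M_{n^2}(\C)$ by $q_f(\overline A\otimes B)=\overline{f(A)}f(B)$. On a Kraus sum it takes the value $\sum|f(A_j)|^2$. We claim that the following are equivalent:
\begin{enumerate}
\item[(a)] $f$ vanishes on $\mathcal I$;
\item[(b)] $f$ vanishes on every $A_{\lambda,j}$;
\item[(c)] $\sum_{|w|=k}|f(X_w)|^2=o(\|T^k\|)$ as $k\to\infty$.
\end{enumerate}
Indeed, (a) says that $q_f(\hat T)=0$, and (b) says that $q_f(T_\lambda)=0$ for all $\lambda$. These agree because $q_f(\hat T)$ is the integral of the continuous nonnegative function $q_f(T_\lambda)$. The values $q_f(T_\lambda)$ are also the limit points of the bounded sequence $q_f(T^k)/\|T^k\|$, so (b) is equivalent to (c).

By (a) and (b), $\mathcal I$ is the span of the $A_{\lambda,j}$, and it is nonzero since $T_\lambda\ne0$. A functional which vanishes on the algebra generated by the $X_i$ satisfies (c), so $\mathcal I$ lies in that algebra.

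Finally, if $f$ satisfies (c), then so do $A\mapsto f(X_iA)$ and $A\mapsto f(AX_i)$. This is because their sums at length $k$ are parts of the sum for $f$ at length $k+1$, while $\|T^{k+1}\|=O(\|T^k\|)$. So every functional which vanishes on $\mathcal I$ vanishes on $X_i\mathcal I$ and on $\mathcal IX_i$. That is, $\mathcal I$ is an ideal.
\end{proof}

\subsection{The Perron-Frobenius theorems}\label{pfsect}

Suppose $\rho(T)=1$. Extend $N_1,\ldots,N_m$ to a basis of $M_{n^2}(\C)$, and call the supremum norm in that basis the \dfn{adapted norm}. In it $\|F(z)\|=1$ for all $z\in\mathbb{T}^m$, and so
\begin{equation}\label{adapted}
\hat T=\sum_{j=1}^m\Big(\lim_{N\to\infty}\frac1N\sum_{k=1}^N\mu_j^k\Big)N_j=\sum_{j:\ \mu_j=1}N_j.
\end{equation}
In particular, $T\hat T=\hat T$ for this norm.

\begin{proof}[Proof of Theorem \ref{degenerate}]
If $\rho(T)=0$, then $0$ is the only eigenvalue. Otherwise, scale $X$ so that $\rho(T)=1$ and use the adapted norm. Theorem \ref{ideal} gives $\hat T\ne0$, so by \eqref{adapted} some $\mu_j$ equals $1$.
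\end{proof}

\begin{proof}[Proof of Theorem \ref{irreducible}]
The algebra $M_n(\C)$ is simple, so for any norm the $B_j$ span it, by Theorem \ref{ideal}. Now use the adapted norm, and number the maximal spectrum so that $\mu_1=1$. By \eqref{adapted}, $N_1$ is the matrix of the map $\phi(H)=\sum B_jHB_j^*$.

A nonzero positive semidefinite $H$ dominates some $uu^*$ with $u\ne0$. The vectors $B_ju$ span $\C^n$, so $\phi(H)$ is positive definite. In particular $\phi(\phi(I))\ne0$, and hence $N_1^2=(T-1)^{2\eta-2}\Pi_1$ is nonzero. This forces $\eta=1$. Thus $N_1=\Pi_1$ is idempotent, and \eqref{jordan} shows that $P$ exists and equals $N_1$.

Given a self-adjoint $H$, choose the real number $t$ for which $K=\phi(H)-t\phi(I)$ is positive semidefinite and singular. As $\phi(K)=K$ is not positive definite, $K=0$. So the range of $\phi$ is spanned by $\phi(I)$, and $P$ has rank one.

For an arbitrary norm, $\hat T$ is a nonzero linear combination of the $N_j$. If $T\hat T=\hat T$, the relations $TN_j=\mu_jN_j$ leave only the term in $N_1=P$.
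\end{proof}

To see that the norm matters, take $X_1=2E_{12}$ and $X_2=\frac12E_{21}$, which generate $M_2(\C)$. Then $T$ vanishes on $e_1\otimes e_2$ and $e_2\otimes e_1$, and acts on the span of $e_1\otimes e_1$ and $e_2\otimes e_2$ as
$$\begin{pmatrix}0&4\\ 1/4&0\end{pmatrix}.$$
So $\hat\rho(X)=1$ and $T^3=T$. In the operator norm $\|T\|=4$ and $\|T^2\|=1$. Hence $\hat T=\frac12\left(\frac14T+T^2\right)$ acts on the same span as
$$\frac12\begin{pmatrix}1&1\\ 1/16&1\end{pmatrix},$$
which has rank two.

\end{document}
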